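\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}
\newtheorem{exmp}{Example}

\newcommand{\Luka}{\L{}ukasiewicz}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\ang}[1]{\langle #1\rangle}
\newcommand{\nsum}{\mathbin{\#}}
\DeclareMathOperator{\den}{den}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\nf}{nf}
\DeclareMathOperator{\expr}{expr}
\DeclareMathOperator{\pre}{par}
\DeclareMathOperator{\inn}{int}
\DeclareMathOperator*{\Alt}{Alt}

\title{Canonical Identification of Deep ReLU Networks\\ through Convergent Rewriting}
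\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{\textit{Abstract}}
Zhang and B\"olcskei proved that two non-degenerate ReLU networks agree on the unit cube exactly when the \Luka{} formulae extracted from them are connected by the axioms of many-valued (MV) logic. Their derivations have no direction and are only shown to exist. They left open whether there is a terminating and confluent set of rules leading to a canonical form. We construct such a set. It consists of five rule schemata, which may be applied in any order, always halt, and end at a result that depends only on the realized function. Two networks are therefore equivalent if and only if they reduce to the same normal form. This holds for integer, rational, and real weights, over every convex domain with non-empty interior, and with no non-degeneracy hypothesis. Every intermediate object is a network with weights in the same ring. The normal form is the expansion in an explicit basis, whose elements are maxima of at most $n+1$ affine functions of the $n$ inputs. For fixed input dimension and depth, it is reached in polynomially many steps. The rules are consequences of the MV axioms, so the theorem of Zhang and B\"olcskei follows. They carry side conditions, and we show that no set of unconditional identities in the MV connectives has the same property.

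\section{Introduction}\label{sec:intro}

\subsection{Background and problem formulation}

A \emph{ReLU network} $\N=(A_1,\dots,A_L)$ consists of affine maps $A_\ell\colon\R^{d_{\ell-1}}\to\R^{d_\ell}$ with $d_0=n$ and $d_L=1$. It realizes the function
\[
\ang{\N}=A_L\circ\rho\circ A_{L-1}\circ\dots\circ\rho\circ A_1,\qquad \rho(t)=\max\{0,t\}.
\]
For $X\subseteq\R^n$, write $\N_1\sim_X\N_2$ if $\ang{\N_1}=\ang{\N_2}$ on $X$. The identification problem asks for a description of this relation in terms of operations on the networks. For the $\tanh$ activation it was solved in~\cite{VB}. For ReLU, there are answers for shallow networks~\cite{Ram}, for generic three-layer bottleneck networks~\cite{GGM}, and for large sets of parameters of suitable deep architectures~\cite{PL,GM}.

Zhang and B\"olcskei~\cite{ZB} gave an answer for arbitrary architectures. It is phrased in terms of \emph{\Luka{} formulae}, which are built from variables and the constants $0,1$ by connectives interpreted on $[0,1]$ as
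\[
x\oplus y=\min\{1,x+y\},\qquad x\odot y=\max\{0,x+y-1\},\qquad \lnot x=1-x.
\]
The function a formula defines is its \emph{truth function}. From a network they extract a formula whose truth function is the realized function, and they prove the following.

\begin{theorem}[{\cite[Thm.~1.3]{ZB}}]\label{thm:ZB}
Let $\N_1,\N_2$ be non-degenerate ReLU networks with integer weights and biases that map $[0,1]^n$ into $[0,1]$. If $\N_1\sim_{[0,1]^n}\N_2$, then the extracted formulae are connected by finitely many applications of the MV axioms.
\end{theorem}

They obtain analogous statements for rational weights, for real weights, and for finite grids of inputs. The proof invokes Chang's completeness theorem~\cite{Chang}. It does not say which axiom to apply next, it singles out no representative of an equivalence class, and its intermediate objects need not be networks.

A directed calculus would supply all of this. Call a set of rewriting rules \emph{terminating} if it admits no infinite sequence of steps, \emph{confluent} if any two sequences with a common start can be continued to a common end, and \emph{convergent} if it is both. The concluding section of~\cite{ZB} names a convergent set of rules leading to a canonical form as the missing ingredient, and leaves every case except the Boolean one open. This paper provides such rules.

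One might first try to orient the MV axioms, or some of their consequences. This cannot succeed.

\begin{prop}\label{prop:nogo}
Identify formulae that differ only by associativity and commutativity of $\oplus$ and $\odot$. Let $\mathcal E$ be any set, finite or infinite, of identities $\epsilon=\epsilon'$ between \Luka{} formulae that are valid on $[0,1]$. Let a step replace a substitution instance of some $\epsilon$ by the corresponding instance of $\epsilon'$. If this rewriting terminates, then two distinct irreducible formulae have the same truth function.
\end{prop}

\subsection{Why oriented axioms are insufficient}

We prove Proposition~\ref{prop:nogo}. Write $\bar\tau$ for the formula $\tau$ with $x_1$ and $x_2$ interchanged. Let $\tau$ be an irreducible formula obtained from $(x_1\odot\lnot x_2)\oplus x_2$, whose truth function is $\max\{x_1,x_2\}$. The rules are closed under substitution, so $\bar\tau$ is irreducible as well, and it has the same truth function. It remains to show that $\bar\tau\neq\tau$.

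For a formula $\varphi$, let $s(\varphi)\in\Z$ be the right derivative at $t=0$ of its truth function along $(t,t,0,\dots,0)$. Then $s(\bar\varphi)=s(\varphi)$. We claim that $\bar\varphi=\varphi$ forces $s(\varphi)$ to be even, and argue by induction on the length. The claim holds for constants and for variables other than $x_1,x_2$, and it passes through $\lnot$.

Suppose $\varphi=\varphi_1\oplus\dots\oplus\varphi_k$, where $k\ge2$ and no $\varphi_i$ has $\oplus$ as its outer connective. The interchange preserves the multiset of the $\varphi_i$. This multiset therefore splits into invariant formulae and pairs $\psi,\bar\psi$, so that $\sum_i s(\varphi_i)$ is even. Now $s(\varphi)$ equals either this sum or $0$. The case of $\odot$ is the same. This proves the claim, and since $s(\tau)=1$, the proposition follows. \hfill$\square$

\medskip
Boolean logic meets a similar obstacle. It has no finite convergent system, modulo associativity and commutativity, in the connectives $\wedge,\vee,\lnot$~\cite{SA}. It acquires one in the language of Boolean rings, where a normal form is a linear combination of monomials~\cite{Hsiang}. We also pass to a linear language, and in addition we let the rules refer to the order of the inputs.

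\subsection{Canonical identification via convergent rewriting}

Throughout, $R$ is $\Z$ or a subfield of $\R$, and $K$ is its field of fractions. The domain $X\subseteq\R^n$ is convex with non-empty interior; the main examples are $[0,1]^n$ and $\R^n$. A network is \emph{over $R$} if its weights and biases lie in $R$.

Let $\F_m$ be the space of affine forms in $x_1,\dots,x_m$ with coefficients in $K$, so that $\F_0=K$. For a finite set $C$ of forms and $R=\Z$, let $\den(C)$ be the least positive integer $d$ such that $dc$ has integer coefficients for all $c\in C$. If $R$ is a field, put $\den(C)=1$. For $1\le m\le n$ and finite $C\subset\F_{m-1}$, the \emph{hinge} $H_m(C)$ is the function
\[
H_m(C)=\max\bigl(\{x_m\}\cup C\bigr).
\]
Certain hinges will play the part of the monomials. We select them by ranking the forms.

\begin{defn}[Rank and center]\label{def:rank}
List the coefficients of a form $c$ in the order $x_n,\dots,x_1,1$. If $R$ is a field, the \emph{rank} of $c$ is the binary word with $0$ at the vanishing coefficients and $1$ elsewhere. If $R=\Z$, it is the vector consisting of $d=\den(c)$ followed by the coefficients of $dc$, the integers being ordered as $0,1,-1,2,-2,\dots$\,. Ranks are compared lexicographically, which is a well-order. For a finite non-empty set $D$ of forms, the \emph{center} $z(D)$ is the element of least rank in the affine hull $\aff D$, taken over $K$. It is unique by Lemma~\ref{lem:center}.
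\end{defn}

\begin{defn}[Standard hinge]\label{def:standard}
A set $C$ of forms is a \emph{chain} if it is affinely independent and can be listed as $c_1,\dots,c_k$, $k\ge0$, with $c_j=z(\{c_1,\dots,c_j\})$ for all $j$. The hinge $H_m(C)$ is \emph{standard} if $C$ is a chain and there is an interior point of $X$ at which $x_m=c$ for all $c\in C$.
\end{defn}

Thus $x_m=H_m(\emptyset)$ is standard. For $R=\R$ and $X=\R^2$, the other standard hinges are
\[
\max\{x_1,b\},\qquad \max\{x_2,\,ax_1+b\},\qquad \max\{x_2,\,ax_1+b,\,b'\},
\]
with $a\neq0$ in the last family. In general a standard hinge has at most $m+1$ arguments, because the forms $x_m-c$, $c\in C$, are linearly independent and have a common zero.

The identification proceeds in three steps.
\begin{enumerate}[label=(\roman*)]
\item \emph{Reading.} A network $\N$ is read as an expression $\expr(\N)$, which records its computational graph. Conversely, every expression over $R$ describes a ReLU network over $R$ (Section~\ref{sec:expr}).
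\item \emph{Reduction.} Five rules act on the nodes of an expression. They preserve the function and the ring, and they terminate (Section~\ref{sec:rules}).
\item \emph{Separation.} The irreducible expressions are the linear combinations of $1$ and standard hinges. Distinct ones realize distinct functions on $X$ (Section~\ref{sec:nf}).
\end{enumerate}

To measure the length of a reduction, let $\nu(\N)$ be the least number of convex sets covering $X$ on each of which all hidden nodes of $\N$ compute affine functions. Since $d$ hyperplanes cut a convex set into at most $(d+1)^n$ cells, $\nu(\N)\le\prod_{\ell=1}^{L-1}(d_\ell+1)^n$. Our main result is the following.

\begin{theorem}\label{thm:main}
Let $R$ be $\Z$ or a subfield of $\R$, and let $X\subseteq\R^n$ be convex with non-empty interior. The rules of Definition~\ref{def:rules} have the following properties.
\begin{enumerate}[label=\textup{(\alph*)}]
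\item They are terminating and confluent on the expressions over $R$. Every step leads to an expression over $R$ that realizes the same function on $X$. Hence all maximal sequences of steps from $\expr(\N)$ end in the same expression $\nf(\N)$.
\item For all ReLU networks $\N_1,\N_2$ over $R$,
\[
\N_1\sim_X\N_2\iff\nf(\N_1)=\nf(\N_2).
\]
\item The constant $1$ and the functions $\den(C)H_m(C)$, with $H_m(C)$ standard, form a basis of the $R$-module of functions realized on $X$ by ReLU networks over $R$. The expansion of $\ang{\N}$ in this basis is $\nf(\N)$.
\item If $\N$ has $N$ hidden nodes, then an explicit strategy reaches $\nf(\N)$ in at most $\kappa_nN^2\nu(\N)^{n+2}$ steps, where $\kappa_n$ depends only on $n$.
\end{enumerate}
\end{theorem}

\begin{proof}
By Proposition~\ref{prop:sound}, steps preserve the ring and the function. By Proposition~\ref{prop:term}, every maximal sequence of steps is finite. By Proposition~\ref{prop:irred}, it ends in an $R$-linear combination of the functions listed in~(c). These are realized by networks over $R$, and they are linearly independent on $X$ by Proposition~\ref{prop:indep}. The final expression is therefore determined by the function realized on $X$. This gives (a), (b), and (c). Part~(d) is Proposition~\ref{prop:length}.
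\end{proof}

Theorem~\ref{thm:main} implies Theorem~\ref{thm:ZB} and its rational and real versions (Section~\ref{sec:mv}). It strengthens them by replacing an unspecified derivation with two directed ones that meet in a canonical form. It also dispenses with non-degeneracy and with the restrictions on the range and on the shape of the convex domain. Networks with several outputs are handled one output at a time.

As an illustration of the integer case, the normal form of $\max\{0,x_2,2x_2-x_1\}$ on $\R^2$ is
\[
-x_1+\max\{x_2,0\}+\max\{x_2,x_1,0\}+\max\{2x_2,x_1\}-\max\{2x_2,x_1,0\}.
\]

Several ingredients have precedents. Our absorption rule carries out, one node at a time, the passage from networks to tropical rational functions of Zhang, Naitzat, and Lim~\cite{ZNL}. Wang and Sun~\cite{WS} showed that maxima of $n+1$ affine functions span all continuous piecewise linear functions. Our pruning rule is the identity by which Koutschan, Moser, Ponomarchuk, and Schicho~\cite[Lemmas~2.1 and~2.3]{KMPS} reproved this. These spanning sets are linearly dependent, so the representations are not unique. The normal forms of~\cite{Mun94,DL,KC} are built from a description of the function by its linear pieces, and are not reached by rewriting. The diagrammatic calculus of~\cite{BP} is complete for piecewise linear relations, but undirected.

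The closest precedent for the basis is the theory of Heaviside functions of Varchenko and Gel'fand~\cite{VG}, extended to cones by Dorpalen-Barry~\cite{DB}. The derivative of $H_m(C)$ in $x_m$ is a product of Heaviside functions. Under differentiation, our straightening rule becomes their circuit relation and chains become their no-broken-circuit sets. Our independence proof uses iterated jumps along a flag, as in~\cite{VG} and in the work of Koutschan, Ponomarchuk, and Schicho~\cite{KPS}. The results of~\cite{VG,DB} concern piecewise constant functions on one finite arrangement. What we add is the passage to continuous functions, a ranking of all hyperplanes at once that is well-founded and respects integrality, the splitting rule that turns arbitrary maxima into hinges, and the convergence of the whole system.

\paragraph*{Paper organization.}
Sections~\ref{sec:expr}, \ref{sec:rules}, and~\ref{sec:nf} carry out steps (i), (ii), and~(iii). Section~\ref{sec:ext} shows that rules of bounded arity suffice over fields on $\R^n$, relates the rules to the MV axioms, and treats finite grids. Section~\ref{sec:closing} states what remains open. The bound on the number of steps is proved in the appendix.

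\section{Reading ReLU networks as expressions}\label{sec:expr}

This section sets up step~(i) and records the properties of centers needed later.

\subsection{Atoms and expressions}

\begin{defn}[Expression]\label{def:expr}
An \emph{expression} is a finite formal $K$-linear combination of atoms. There are four kinds of \emph{atoms}:
\begin{itemize}
\item the \emph{inputs} $1,x_1,\dots,x_n$;
\item the \emph{maxima} $\max U$, where $U$ is a finite set of at least two previously constructed expressions;
\item the \emph{hinges} $H_m(C)$, where $C\subset\F_{m-1}$ is finite and non-empty;
\item the \emph{blocks} $B_m(P,C)$, where $C$ is as for hinges and $P\subset\F_m$ is finite and not contained in $\F_{m-1}$.
\end{itemize}
The function $\ang{u}$ realized by an expression $u$ is defined in the evident way, a block realizing
\[
\max_{p\in P}\,p\bigl(x_1,\dots,x_{m-1},H_m(C)\bigr).
\]
We use the conventions $\max\{u\}=u$ and $H_m(\emptyset)=x_m$, and we put $B_m(P,C)=\max P$ if $C=\emptyset$ or $P\subset\F_{m-1}$.
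\end{defn}

Hinges and blocks are indivisible symbols. In particular, $H_m(C)$ and $\max(\{x_m\}\cup C)$ are different atoms. The \emph{argument set} of $\max U$ is $U$, and that of $H_m(C)$ is $\{x_m\}\cup C$. The \emph{parents} of $\max U$ are the non-input atoms with non-zero coefficient in some element of $U$. They form the set $\pre(\max U)$, and other atoms have no parents. An atom \emph{occurs} in $u$ if it has non-zero coefficient in $u$ or occurs in an argument of a maximum that has.

A maximum without parents is \emph{flat}; its arguments are affine forms. Hinges, blocks, and flat maxima are called \emph{leaves}. The \emph{level} of $H_m(C)$ and of $B_m(P,C)$ is $m$. The level of a flat maximum $\max P$ is the least $m$ with $P\subset\F_m$, and if $m\ge1$ we also write it as $B_m(P,\emptyset)$. The \emph{slopes} of $B_m(P,C)$ are the coefficients of $x_m$ in the forms of $P$.

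\begin{defn}\label{def:overR}
An expression is \emph{over $R$} if the following holds for it and for all arguments of maxima occurring in it. The coefficient of a hinge $H_m(C)$ lies in $\den(C)R$, and all other coefficients lie in $R$. For each block $B_m(P,C)$, the forms in $P$ have coefficients in $R$ and the slopes lie in $\den(C)R$.
\end{defn}

If $R$ is a field, every expression is over $R$. In all cases the expressions over $R$ form an $R$-module.

\subsection{From networks to expressions and back}

Given a network $\N$ over $R$, go through its layers in order and assign to each hidden node the expression $\max\{0,u\}$. Here $u$ is the affine combination, prescribed by the weights and the bias of the node, of the expressions of the preceding layer. The affine combination at the output node is $\expr(\N)$. It is an expression over $R$ that realizes $\ang{\N}$. Its non-input atoms are the hidden nodes of $\N$, with syntactically identical nodes merged and nodes that do not feed the output dropped.

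Conversely, an expression over $R$ is a computational graph with skip connections. With $d=\den(C)$, the term $rH_m(C)$ is $r/d$ times a maximum of forms with coefficients in $R$. A block is a maximum of such terms plus forms with coefficients in $R$. The identities $\max\{u,v\}=v+\rho(u-v)$ and $u=\rho(u)-\rho(-u)$ then turn the graph into a ReLU network over $R$. Fixing once the order in which atoms and arguments are processed makes this network a function of the expression. A sequence of rewriting steps thus gives a sequence of ReLU networks over $R$, and $\nf(\N)$ gives a canonical network equivalent to $\N$.

\subsection{Centers and chains}

A \emph{pivot} of an affine subspace $\A$ of $\F_n$ is a position at which the coefficient lists of two distinct elements of $\A$ first differ.

\begin{lem}\label{lem:center}
Every non-empty affine subspace $\A\subseteq\F_n$ has exactly one element $z$ of least rank. If $R$ is a field, $z$ is the unique element of $\A$ that vanishes at all pivots. If $R=\Z$, then $\den(z)$ divides $\den(a)$ for every $a\in\A$.
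\end{lem}

\begin{proof}
Let $R$ be a field. Gaussian elimination yields a unique $z\in\A$ vanishing at all pivots. Any other $a\in\A$ first differs from $z$ at a pivot. There $z$ vanishes and $a$ does not, so $z$ has smaller rank.

Let $R=\Z$. Distinct forms have distinct ranks, so $z$ exists and is unique. For $a\in\A$, put $d=\den(z)$ and $e=\den(a)$, and write $g=\gcd(d,e)=\alpha d+\beta e$ with $\alpha,\beta\in\Z$. The form $(\alpha dz+\beta ea)/g$ lies in $\A$ and has denominator at most $g$. Hence $d\le g$, that is, $d$ divides $e$.
\end{proof}

\begin{lem}\label{lem:chain}
An affinely independent set $C$ is a chain if and only if $z(D)\in D$ for every non-empty $D\subseteq C$.
\end{lem}

\begin{proof}
Let $c_1,\dots,c_k$ be a chain and let $j$ be the largest index with $c_j\in D$. Then $c_j$ has least rank in $\aff\{c_1,\dots,c_j\}\supseteq\aff D$, so $c_j=z(D)$. For the converse, take $c_k=z(C)$, then $c_{k-1}=z(C\setminus\{c_k\})$, and so on.
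\end{proof}

\section{Rewriting expressions}\label{sec:rules}

We now carry out step~(ii). For a real vector $\lambda$ indexed by a set $T$, let $T^+$ and $T^-$ be the sets of indices where $\lambda$ is positive and negative. We abbreviate inclusion--exclusion sums by
\[
\Alt_{S\subseteq T}F(S)=\sum_{\emptyset\ne S\subseteq T}(-1)^{|S|+1}F(S).
\]

\subsection{The five rules}

Let $a$ be a maximum or a hinge, and let $V$ be a non-empty subset of its argument set. If $a$ is a maximum, put $a[V]=\max V$. If $a=H_m(C)$, put $a[V]=H_m(V\setminus\{x_m\})$ when $x_m\in V$, and otherwise $a[V]=d^{-1}\max(dV)$ with $d=\den(C)$. In every case $a[V]$ realizes the maximum over $V$.

\begin{defn}[Rules]\label{def:rules}\leavevmode
\begin{description}
\item[Absorption.] Let $b$ be a parent of $\max U$ that is a maximum or a hinge, with argument set $W$. Write each $u\in U$ as $u'+r_ub$, where $b$ has coefficient zero in $u'$, and let $r=\min_{u\in U}r_u$. Then
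\[
\max U\;\to\; rb+\max\{u'+(r_u-r)w : u\in U,\ w\in W\}.
\]

\item[Pruning.] Let $a$ be a maximum or a hinge with argument set $U$. Let $\lambda\in\R^U$ be non-zero, with $\sum_u\lambda_u=0$, and such that $\sum_u\lambda_uu$ involves only inputs and is non-negative on $X$. Then
\[
a\;\to\;\Alt_{S\subseteq U^-}a[U\setminus S].
\]

\item[Shift.] Let $B_m(P,C)$ be a block or a flat maximum of level $m\ge1$ whose least slope is $s\ne0$. Then
\[
B_m(P,C)\;\to\; sH_m(C)+B_m(\{p-sx_m:p\in P\},C).
\]

\item[Splitting.] Let $B_m(P,C)$ be a block or a flat maximum of level $m\ge1$ whose least slope is $0$. Let $\lambda\in K^P$ satisfy $\sum_p\lambda_p=0$ and $\sum_p\lambda_pp=x_m-c$, where $c\in\F_{m-1}$ and all slopes lie in $\den(c)R$. With $C'=C\cup\{c\}$,
\[
B_m(P,C)\;\to\;\Alt_{S\subseteq P^-}B_m(P\setminus S,C')+\Alt_{S\subseteq P^+}\bigl(B_m(P\setminus S,C)-B_m(P\setminus S,C')\bigr).
\]

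\item[Straightening.] Let $\emptyset\ne D\subseteq C$ have center $z\notin C$. Write $z=\sum_{c\in D}\lambda_cc$ with $\lambda\in K^D$ and $\sum_c\lambda_c=1$. With $C'=C\cup\{z\}$,
\[
H_m(C)\;\to\;\Alt_{S\subseteq D^+}H_m(C'\setminus S)+\Alt_{S\subseteq D^-}\bigl(H_m(C\setminus S)-H_m(C'\setminus S)\bigr).
\]
\end{description}
A \emph{step} $u\to u'$ chooses an atom $a$ occurring in $u$ and a rule $a\to e$, and replaces $a$ by $e$ throughout. Formally, $u'=\theta u$ for the linear map $\theta$ that sends $a$ to $e$, sends every other maximum $\max U$ to $\max\theta U$, and fixes the remaining atoms.
\end{defn}

A step thus rewrites one node of the graph, and no restriction is placed on the choice of the node, the rule, or $\lambda$. Only pruning refers to $X$. On the cube, its condition on the form $b+\sum_iw_ix_i$ reads $b+\sum_i\min\{w_i,0\}\ge0$. If $R$ is $\Z$ or $\Q$ and $X$ is a rational polyhedron, applicable rules can be found by linear programming and by echelon forms over $\Q$ and $\Z$.

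\begin{exmp}
Take $n=1$, $R=\Z$, $X=\R$, and the network $\rho(1-\rho(1-x))$ from~\cite[Sec.~1.2]{ZB}. Absorption, pruning, and two shifts give
\begin{align*}
\max\{0,1-\max\{0,1-x\}\}&\to\max\{0,1-x,1\}-\max\{0,1-x\}\\
&\to\max\{1-x,1\}-\max\{0,1-x\}\\
&\to\dots\to\max\{1,1+x\}-\max\{x,1\}.
\end{align*}
Splitting the first maximum with $c=0$ gives $B_1(\{1+x\},\{0\})$, which shifts to $H_1(\{0\})+1$. In the same way the second becomes $H_1(\{1\})$. The normal form is $1+H_1(\{0\})-H_1(\{1\})$, and the shallower network $\rho(x)-\rho(x-1)$ reduces to the same expression. For $X=[0,1]$, both hinges can be pruned and the normal form is $x$.
\end{exmp}

\subsection{Soundness}

Pruning, splitting, and straightening all rest on one identity.

\begin{lem}[cf.~{\cite[Sec.~2]{KMPS}}]\label{lem:cancel}
Let $(t_i)_{i\in I}$ be a finite family of real numbers. Let $\lambda\in\R^I$ be non-zero, with $\sum_i\lambda_i=0$ and $\sum_i\lambda_it_i\ge0$. Then
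\[
\max_{i\in I}t_i=\Alt_{S\subseteq I^-}\ \max_{i\in I\setminus S}t_i .
\]
\end{lem}

\begin{proof}
The sets $I^+$ and $I^-$ are non-empty. By hypothesis, a weighted average of the $t_i$ over $I^-$ is at most a weighted average over $I^+$. So some $j\in I^-$ has $t_j\le\max_{i\in I^+}t_i$. For $S\subseteq I^-$, adding $j$ to $S$ or removing it does not change $\max_{i\notin S}t_i$. The terms of $\sum_{S\subseteq I^-}(-1)^{|S|}\max_{i\notin S}t_i$ therefore cancel in pairs.
\end{proof}

\begin{prop}\label{prop:sound}
If $u$ is over $R$ and $u\to u'$, then $u'$ is over $R$ and $\ang{u'}=\ang{u}$ on $X$.
\end{prop}

\begin{proof}
We first check that both sides of each rule agree on $X$. For absorption, subtract $rb$ from all arguments and use $(r_u-r)\max W=\max_{w\in W}(r_u-r)w$, which holds as $r_u\ge r$. For shift, subtract $sH_m(C)$ from all terms of the maximum. Pruning is Lemma~\ref{lem:cancel}.

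For splitting, fix $x_1,\dots,x_{m-1}$, so that $c$ is a number. For non-empty $V\subseteq P$, put $f_V(t)=\max_{p\in V}p(x_1,\dots,x_{m-1},t)$, and let
\[
g=\Alt_{S\subseteq P^-}f_{P\setminus S},\qquad h=\Alt_{S\subseteq P^+}f_{P\setminus S}.
\]
Lemma~\ref{lem:cancel}, applied with $\lambda$ and with $-\lambda$, gives $f_P(t)=g(t)$ for $t\ge c$ and $f_P(t)=h(t)$ for $t\le c$. In particular $g(c)=h(c)$. Hence, for all $t$,
\[
f_P(t)=g(\max\{t,c\})+h(t)-h(\max\{t,c\}).
\]
Setting $t=H_m(C)$ gives the rule, since then $\max\{t,c\}=H_m(C')$.

For straightening, apply Lemma~\ref{lem:cancel} to the family $\{x_m\}\cup C'$ twice. The relation $z-\sum_c\lambda_cc=0$ has its negative coefficients on $D^+$, and the opposite relation has them on $D^-\cup\{z\}$. We obtain, as identities between functions,
\begin{align*}
H_m(C')&=\Alt_{S\subseteq D^+}H_m(C'\setminus S),\\
H_m(C')&=H_m(C)+\Alt_{S\subseteq D^-}\bigl(H_m(C'\setminus S)-H_m(C\setminus S)\bigr).
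\end{align*}
Eliminating $H_m(C')$ gives the rule.

It remains to check the coefficients when $R=\Z$. Suppose absorption is applied to a hinge $b=H_m(C)$. Then all $r_u$, and hence $r$ and $r_u-r$, are multiples of $\den(C)$, so the right-hand side is over $\Z$. Absorption of a maximum and pruning of a maximum involve only integer combinations of expressions over $\Z$. In shift, $s$ is a multiple of $\den(C)$. In splitting, every slope is a multiple of $\den(C)$ and of $\den(c)$, hence of $\den(C')$.

Finally, a hinge $H_m(C)$ occurs only with coefficients divisible by $\den(C)$. It therefore suffices that $\den(C)$ times the right-hand side of a rule for $H_m(C)$ be over $\Z$. For pruning this follows from the definition of $a[V]$. For straightening it follows from $\den(C')=\den(C)$, which holds by Lemma~\ref{lem:center}.
\end{proof}

\subsection{Termination}

The rules can enlarge an expression considerably, and they introduce new forms. We control them by ordinal weights.

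Attach to each leaf a triple (level, type, size). A hinge $H_m(C)$ has type $0$, and its size is the multiset of the ranks of the elements of $C$. Multisets are compared in the multiset order, which is a well-order~\cite{DM}. In this order a multiset decreases when one or more of its elements are removed and finitely many elements smaller than one of those are added. A block $B_m(P,C)$ or flat maximum $\max P$ has type $1$. Its size is $2|P|+1$ if shift applies to it, and $2|P|$ otherwise. The triples are well-ordered lexicographically. We identify them with the non-zero ordinals below some ordinal $\Omega$, and so obtain a \emph{weight} $\mu(a)$ for every leaf $a$.

Write $\nsum$ for the natural sum of ordinals. For a finite set $S$ of non-input atoms, let $\|S\|$ be the natural sum of the ordinals $\omega^{\mu(b)}$, $b\in S$. For a maximum that is not flat, define recursively
\[
\mu(\max U)=\Omega\nsum\|\pre(\max U)\|\nsum|U|.
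\]
Such a maximum is heavier than its parents and than every leaf. Two of them are compared first by $\|\pre(\cdot)\|$ and then by the number of arguments, because $\|\pre(\cdot)\|$ is a limit ordinal. We also use the following property of natural sums:
\begin{quote}
$(\ast)$\quad $\|S\|$ decreases strictly if one or more elements of $S$ are each replaced by finitely many lighter atoms, and possibly further elements are deleted.
\end{quote}

\begin{lem}\label{lem:lighter}
In each rule $a\to e$, all non-input atoms with non-zero coefficient in $e$ are lighter than $a$.
\end{lem}

\begin{proof}
Suppose first that $a$ is a leaf. No rule raises the level, so only atoms of the same level as $a$ need attention. Pruning a flat maximum and splitting both decrease $|P|$. Shift produces a hinge, which has smaller type, and an atom with the same $|P|$ and least slope $0$. Pruning a hinge deletes elements of $C$, or else produces a flat maximum of lower level. Straightening deletes at least one element of $D$ and adds at most $z$. As $z\notin D$, its rank is smaller than that of every element of $D$.

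Now let $a$ be a maximum that is not flat. Pruning decreases the number of arguments and adds no parents. Absorption produces the parent $b$ and a maximum whose parents lie in $(\pre(a)\setminus\{b\})\cup\pre(b)$, so $(\ast)$ applies. If a new maximum is flat, it is a leaf and hence lighter than $a$. If it has a single argument, its non-input atoms lie in $\pre(a)$ or $\pre(b)$ and are again lighter.
\end{proof}

\begin{prop}\label{prop:term}
There is no infinite sequence of steps.
\end{prop}

\begin{proof}
Consider a step with rule $a\to e$ and associated map $\theta$. Atoms in which $a$ does not occur are fixed by $\theta$. We claim that if $a$ occurs in an atom $b$, then all non-input atoms with non-zero coefficient in $\theta b$ are lighter than $b$.

For $b=a$ this is Lemma~\ref{lem:lighter}. Otherwise $b=\max U$, and $a$ occurs in at least one parent of $b$. Let $S$ be the set of non-input atoms with non-zero coefficient in some element of $\theta U$. By induction on the nesting depth, $S$ arises from $\pre(b)$ as in $(\ast)$. So $\|S\|<\|\pre(b)\|$, and every element of $S$ is lighter than $b$. Now $\theta b$ is a single expression in the inputs and the atoms of $S$, or a leaf, or a maximum that is not flat and has parent set $S$. The claim holds in all three cases.

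By the claim and $(\ast)$, every step strictly decreases the ordinal $\|S(u)\|$, where $S(u)$ is the set of non-input atoms with non-zero coefficient in $u$.
\end{proof}

\section{Identifying normal forms}\label{sec:nf}

This section establishes step~(iii).

\subsection{Irreducible expressions}

\begin{prop}\label{prop:irred}
An expression over $R$ admits no step if and only if it is a linear combination of $1$ and standard hinges.
\end{prop}

\begin{proof}
We first show that some rule applies to every block and every flat maximum. At level $0$ there are two distinct constants, and pruning applies. At level $m\ge1$, shift applies unless the least slope is $0$. In that case some slope is positive. If $R$ is a field, choose $p,q\in P$ with slopes $s_p\neq s_q$ and split with $(p-q)/(s_p-s_q)=x_m-c$. If $R=\Z$, write the greatest common divisor $g$ of the slopes $s_p$ as $\sum_p\beta_ps_p$ with $\beta_p\in\Z$. By changing $\beta_p$ at a form of slope $0$, we can arrange that $\sum_p\beta_p=0$. Then $\lambda=\beta/g$ gives $\sum_p\lambda_pp=x_m-c$ with $gc$ integral, so splitting applies.

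An irreducible expression therefore contains no block and no flat maximum. It contains no other maximum either, since a parent of it could be absorbed. It remains to determine the irreducible hinges $H_m(C)$.

Consider the affine map $\Phi\colon\R^n\to\R^C$ given by $\Phi(x)=(x_m-c(x))_{c\in C}$. The combinations of $\{x_m\}\cup C$ with coefficient sum zero are the forms $\eta\cdot\Phi$, $\eta\in\R^C$. So pruning is impossible exactly when no $\eta\ne0$ satisfies $\eta\cdot\Phi\ge0$ on $X$. As $\Phi(X)$ is convex, this says that $0$ is an interior point of $\Phi(X)$. The relative interior of $\Phi(X)$ is $\Phi(\inn X)$ by~\cite[Thm.~6.6]{Rock}. The condition is therefore that $\Phi$ be surjective and have a zero in $\inn X$. Given a zero, $\Phi$ is surjective exactly when the forms $x_m-c$ are linearly independent, that is, when $C$ is affinely independent.

For affinely independent $C$ we have $C\cap\aff D=D$ for all $D\subseteq C$. Straightening is then impossible exactly when every non-empty $D\subseteq C$ contains its center. By Lemma~\ref{lem:chain}, this means that $C$ is a chain. Together, the two conditions say that $H_m(C)$ is standard.
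\end{proof}

\subsection{Standard hinges are linearly independent}

\begin{prop}\label{prop:indep}
The constant $1$ and the standard hinges, including the $x_m=H_m(\emptyset)$, are linearly independent over $\R$ as functions on $X$.
\end{prop}

\begin{proof}
Suppose that a finite sum $r_0+\sum r_{m,C}H_m(C)$ over standard hinges vanishes on $X$ and has a non-zero coefficient. Then some $r_{m,C}$ is non-zero. Choose such a pair with $m$ as large as possible and, for this $m$, with $k=|C|$ as large as possible. Let $E$ be the union of the sets $C'$ with $r_{m,C'}\ne0$. Differentiating in $x_m$ removes all terms of lower level and gives
\begin{equation}\label{eq:heaviside}
\sum_{C'}r_{m,C'}\prod_{c\in C'}\mathbf 1[x_m>c(x)]=0
\end{equation}
at every $x\in\inn X$ where no form $x_m-c$, $c\in E$, vanishes. If $k=0$, this reads $r_{m,\emptyset}=0$, a contradiction. So let $k\ge1$.

List the chain $C$ as $c_1,\dots,c_k$. Put $y_j=x_m-c_j$, $\A_j=\aff\{c_1,\dots,c_j\}$, and $\A_0=\emptyset$. Since $H_m(C)$ is standard, the set $Z=\{y_1=\dots=y_k=0\}$ meets $\inn X$, and the $y_j$ have linearly independent linear parts.

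Suppose that a form $x_m-c$, $c\in E$, vanishes on $Z$. Then it is a linear combination of the $y_j$, and the coefficients can be taken in $K$. Comparing the terms in $x_m$ shows that they sum to $1$, so $c\in\A_k$. We can hence choose $\xi\in Z\cap\inn X$ at which $x_m-c\ne0$ for all $c\in E\setminus\A_k$. Choose vectors $v_1,\dots,v_k$ with $y_i(\xi+\sum_jt_jv_j)=t_i$ for all $t\in\R^k$, and put
\[
\xi_\sigma=\xi+\sum_{j=1}^k\sigma_j\,\varepsilon^{k+1-j}v_j,\qquad \sigma\in\{-1,1\}^k.
\]
For small $\varepsilon>0$, these points lie in $\inn X$ and the following holds.
\begin{itemize}
\item For $c\in E\setminus\A_k$, the sign of $x_m-c$ at $\xi_\sigma$ is non-zero and does not depend on $\sigma$.
\item For $c\in E\cap(\A_j\setminus\A_{j-1})$, we have $x_m-c=\sum_{i\le j}\lambda_iy_i$ with $\lambda_j\ne0$. The term with $i=j$ dominates at $\xi_\sigma$, so the sign there is that of $\lambda_j\sigma_j$.
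\end{itemize}

Evaluate~\eqref{eq:heaviside} at $\xi_\sigma$, multiply by $\sigma_1\cdots\sigma_k$, and sum over $\sigma$. If $C'$ misses $\A_j\setminus\A_{j-1}$ for some $j$, its product does not depend on $\sigma_j$ and contributes zero. Otherwise, since $|C'|\le k$, we have $C'=\{c_1',\dots,c_k'\}$ with $c_j'\in\A_j\setminus\A_{j-1}$. Then $\aff\{c_1',\dots,c_j'\}=\A_j$, so the center of $\{c_1',\dots,c_j'\}$ is $c_j$. By Lemma~\ref{lem:chain}, $c_j\in\{c_1',\dots,c_j'\}$. As $c_j\notin\A_{j-1}$, it follows that $c_j=c_j'$ for every $j$.

Thus only $C'=C$ contributes. Its product equals $1$ for $\sigma=(1,\dots,1)$ and $0$ for all other $\sigma$. Hence $r_{m,C}=0$, a contradiction.
\end{proof}

\subsection{The length of a reduction}

\begin{prop}\label{prop:length}
There is a strategy that reduces $\expr(\N)$ to $\nf(\N)$ in at most $\kappa_nN^2\nu(\N)^{n+2}$ steps, for every network $\N$ over $R$ with $N$ hidden nodes. The constant $\kappa_n$ depends only on $n$.
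\end{prop}

\begin{proof}
See Appendix~\ref{app:length}.
\end{proof}

\begin{rem}\label{rem:arity}
Define the \emph{arity} of a flat maximum $\max P$, a block $B_m(P,C)$, and a hinge $H_m(C)$ as $|P|$, $|P|+|C|$, and $|C|+1$, respectively. No rule applied to a leaf produces a leaf of larger arity. Suppose now that a function is an $R$-linear combination of maxima of at most $k$ forms with coefficients in $R$. Reducing this combination shows that every hinge of the normal form has at most $k$ arguments. The normal form therefore attains the least possible arity, the invariant studied for $R=\R$ and $X=\R^n$ in~\cite{KPS}.
\end{rem}

\section{Extensions}\label{sec:ext}

\subsection{Rules of bounded arity}

The side conditions in Definition~\ref{def:rules} may involve many arguments at once. Over a field and on all of $\R^n$, four are enough, whatever the dimension.

\begin{theorem}\label{thm:local}
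Let $R$ be a field and $X=\R^n$. Allow splitting only when $\lambda$ has two non-zero entries, straightening only when $|D|\le3$, and pruning only when $\lambda$ has at most four non-zero entries. Then parts \textup{(a)--(c)} of Theorem~\ref{thm:main} remain true, with the same normal forms.
\end{theorem}

\begin{proof}
Soundness and termination are inherited. The first two paragraphs of the proof of Proposition~\ref{prop:irred} use only permitted rules. So it suffices to show that a hinge $H_m(C)$ to which no permitted rule applies is standard.

Since pruning does not apply, no two elements of $C$ differ by a constant, and every subset of at most four elements is affinely independent. Since straightening does not apply, every non-empty $D\subseteq C$ with $|D|\le3$ has its center in $C$, and hence in $D$. Taking $|D|=2$ shows that the elements of $C$ have distinct ranks. List them as $c_1,\dots,c_k$ by decreasing rank, and let $\pi_i$ be the first position at which $c_i$ and $c_{i+1}$ differ.

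For $l>i$, the form $c_l$ is the center of $\{c_i,c_{i+1},c_l\}$, and $\pi_i$ is a pivot of the affine hull of this set. By Lemma~\ref{lem:center}, $c_l$ vanishes at $\pi_i$. In particular $c_{i+1}$ does, so $c_i$ does not. For $i<l<k$, the form $c_l$ thus vanishes at $\pi_i$ but not at $\pi_l$. Hence $\pi_1,\dots,\pi_{k-1}$ are distinct.

The differences $c_i-c_{i+1}$ therefore have distinct leading positions. It follows that $C$ is affinely independent and that the pivots of $\aff\{c_1,\dots,c_j\}$ are $\pi_1,\dots,\pi_{j-1}$. The form $c_j$ vanishes at all of them, so it is the center, and $C$ is a chain. Finally, no $\pi_i$ is the position of the constant term. The equations $c_1=\dots=c_k=x_m$ are therefore solvable in $\R^n$.
\end{proof}

\subsection{\Luka{} formulae and the MV axioms}\label{sec:mv}

Let $R=\Z$ and $X=[0,1]^n$. A \Luka{} formula $\tau$ is read as an expression $\tau^\circ$ over $\Z$ by keeping variables and constants and putting
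\[
(\lnot\tau)^\circ=1-\tau^\circ,\qquad
(\tau\odot\psi)^\circ=\max\{0,\tau^\circ+\psi^\circ-1\},\qquad
(\tau\oplus\psi)^\circ=1-\max\{0,1-\tau^\circ-\psi^\circ\}.
\]
The proof of Theorem~\ref{thm:main}(a)--(c) applies to arbitrary expressions over $R$. Hence two formulae have the same truth function exactly when their readings reduce to the same normal form.

To compare the rules with the MV axioms, we use two classical facts~\cite{Mun86,CDM}. First, every abelian lattice-ordered group embeds in a product of totally ordered $\Q$-vector spaces. Second, every MV algebra is an interval $[0,e]$ in an abelian lattice-ordered group, with $x\oplus y=(x+y)\wedge e$ and $\lnot x=e-x$.

\begin{prop}\label{prop:mv}
If $\tau_1^\circ$ and $\tau_2^\circ$ reduce to the same expression, then $\tau_1$ and $\tau_2$ are connected by the MV axioms.
\end{prop}

\begin{proof}
Let $G$ be a totally ordered $\Q$-vector space. Interpret the input $1$ as an element $e\ge0$ of $G$, and each $x_i$ as an element $g_i\in[0,e]$. We claim that a step does not change the value of an expression.

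The conditions on a pruning vector $\lambda$ with prescribed signs are finitely many rational linear equations and inequalities, since non-negativity on the cube can be tested at its vertices. So $\lambda$ may be taken rational. A rational form $b+\sum_iw_ix_i$ that is non-negative on the cube satisfies
\[
be+\sum_iw_ig_i\ge\Bigl(b+\sum_i\min\{w_i,0\}\Bigr)e\ge0 .
\]
Apart from this, the proofs of Lemma~\ref{lem:cancel} and Proposition~\ref{prop:sound} use only that the values lie in a totally ordered $\Q$-vector space. This proves the claim.

By the first fact, $\tau_1^\circ$ and $\tau_2^\circ$ have the same value in every abelian lattice-ordered group, under every such interpretation. By the second, $\tau_1=\tau_2$ holds in every MV algebra. Birkhoff's completeness theorem for equational logic then gives a derivation from the axioms.
\end{proof}

Applied to the formulae extracted from two equivalent networks, this yields Theorem~\ref{thm:ZB} without appeal to Chang's completeness theorem. Divisible MV algebras and Riesz MV algebras are intervals in vector lattices over $\Q$ and $\R$, respectively~\cite{Gerla,DNL}, and vector lattices embed in products of totally ordered vector spaces. The same argument therefore gives the rational and real versions.

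\subsection{Finite input domain}

The grid $I_k^n$, with $I_k=\{0,1/k,\dots,1\}$, is the remaining setting of~\cite{ZB}. It needs none of the above, because the method of the full disjunctive normal form carries over. We include the argument for completeness.

For $\xi\in I_k^n$, let $d_\xi$ be the least common denominator of its coordinates. By B\'ezout's identity there is an integer form $\ell_\xi$ with $\ell_\xi(\xi)=1/d_\xi$. Let $M$ be a positive integer with $M\ge\ell_\xi$ on $[0,1]^n$. The integer network
\[
\delta_\xi=\rho\Bigl(\ell_\xi-M\sum_i|kx_i-k\xi_i|\Bigr)
\]
equals $1/d_\xi$ at $\xi$ and vanishes at the other grid points. Treat the $\delta_\xi$ as indivisible atoms, and rewrite expressions built from inputs, maxima, and these atoms by
\[
1\to\sum_\xi d_\xi\delta_\xi,\qquad
x_i\to\sum_\xi d_\xi\xi_i\delta_\xi,\qquad
\max_j\sum_\xi r_{j\xi}\delta_\xi\to\sum_\xi\bigl(\max_jr_{j\xi}\bigr)\delta_\xi .
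\]
These rules are valid on $I_k^n$ and preserve integrality. Each step lowers the number of distinct inputs and maxima that occur. The irreducible expressions are the integer combinations of the $\delta_\xi$, which are linearly independent on the grid. The rules are therefore convergent, and two integer networks agree on $I_k^n$ exactly when they have the same normal form.

\section{Concluding remarks}\label{sec:closing}

Theorem~\ref{thm:main} provides the convergent rules and the canonical form asked for in~\cite{ZB}, and with them an explicit sequence of steps between any two equivalent networks. We note three limits of the result.

First, the rules are schemata with side conditions, and they act on expressions. Proposition~\ref{prop:nogo} shows that some departure from plain identities in the MV connectives is needed. It does not exclude a finite unconditional system in a richer language.

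Second, part~(d) counts our own steps. Proposition~\ref{prop:mv} shows that their effect is derivable from the MV axioms, but we have not written out these derivations or bounded their length.

Third, the normal form is canonical and of least arity, but it need not be small. For $n=1$ it has one non-affine hinge for each breakpoint in $\inn X$, and the number of breakpoints can be exponential in the depth. It would be interesting to have a canonical form that retains the sharing of nodes by which deep networks avoid this growth.

\begin{thebibliography}{99}\small
\bibitem{ZB} Y.~Zhang and H.~B\"olcskei, ``Complete identification of deep ReLU networks through \Luka{} logic,'' arXiv:2602.00266, 2026.
\bibitem{VB} V.~Vla\v{c}i\'c and H.~B\"olcskei, ``Affine symmetries and neural network identifiability,'' \emph{Adv. Math.}, vol.~376, 2021.
\bibitem{Ram} P.~Ramakrishnan, ``A complete symmetry classification of shallow ReLU networks,'' arXiv:2604.14037, 2026.
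\bibitem{GGM} J.~M. Gegenfurtner, M.~Grillo, and G.~Mont\'ufar, ``The symmetries of three-layer ReLU networks,'' arXiv:2605.18319, 2026.
\bibitem{PL} M.~Phuong and C.~H. Lampert, ``Functional vs.\ parametric equivalence of ReLU networks,'' in \emph{Proc. ICLR}, 2020.
\bibitem{GM} M.~Grillo and G.~Mont\'ufar, ``Most ReLU networks admit identifiable parameters,'' arXiv:2605.03601, 2026.
\bibitem{Chang} C.~C. Chang, ``A new proof of the completeness of the \Luka{} axioms,'' \emph{Trans. Amer. Math. Soc.}, vol.~93, 1959.
\bibitem{SA} R.~Socher-Ambrosius, ``Boolean algebra admits no convergent term rewriting system,'' in \emph{Proc. Rewriting Techniques and Applications}, 1991.
\bibitem{Hsiang} J.~Hsiang, ``Refutational theorem proving using term-rewriting systems,'' \emph{Artificial Intelligence}, vol.~25, 1985.
\bibitem{ZNL} L.~Zhang, G.~Naitzat, and L.-H. Lim, ``Tropical geometry of deep neural networks,'' in \emph{Proc. ICML}, 2018.
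\bibitem{WS} S.~Wang and X.~Sun, ``Generalization of hinging hyperplanes,'' \emph{IEEE Trans. Inf. Theory}, vol.~51, 2005.
\bibitem{KMPS} C.~Koutschan, B.~Moser, A.~Ponomarchuk, and J.~Schicho, ``Representing piecewise linear functions by functions with small arity,'' arXiv:2305.16933, 2023.
\bibitem{Mun94} D.~Mundici, ``A constructive proof of McNaughton's theorem in infinite-valued logic,'' \emph{J. Symbolic Logic}, vol.~59, 1994.
\bibitem{DL} A.~Di~Nola and A.~Lettieri, ``On normal forms in \Luka{} logic,'' \emph{Arch. Math. Logic}, vol.~43, 2004.
\bibitem{KC} C.~Kahlert and L.~O. Chua, ``The complete canonical piecewise-linear representation I: The geometry of the domain space,'' Memorandum UCB/ERL M90/26, Berkeley, 1990.
\bibitem{BP} G.~Boisseau and R.~Piedeleu, ``Graphical piecewise-linear algebra,'' arXiv:2111.03956, 2021.
\bibitem{VG} A.~N. Varchenko and I.~M. Gel'fand, ``Heaviside functions of a configuration of hyperplanes,'' \emph{Funct. Anal. Appl.}, vol.~21, 1987.
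\bibitem{DB} G.~Dorpalen-Barry, ``The Varchenko--Gel'fand ring of a cone,'' arXiv:2104.02740, 2021.
\bibitem{KPS} C.~Koutschan, A.~Ponomarchuk, and J.~Schicho, ``Representing piecewise-linear functions by functions with minimal arity,'' arXiv:2406.02421, 2024.
\bibitem{DM} N.~Dershowitz and Z.~Manna, ``Proving termination with multiset orderings,'' \emph{Comm. ACM}, vol.~22, 1979.
\bibitem{Rock} R.~T. Rockafellar, \emph{Convex Analysis}. Princeton University Press, 1970.
\bibitem{Mun86} D.~Mundici, ``Interpretation of AF $C^*$-algebras in \Luka{} sentential calculus,'' \emph{J. Funct. Anal.}, vol.~65, 1986.
\bibitem{CDM} R.~Cignoli, I.~D'Ottaviano, and D.~Mundici, \emph{Algebraic Foundations of Many-Valued Reasoning}. Kluwer, 2000.
\bibitem{Gerla} B.~Gerla, ``Rational \Luka{} logic and DMV-algebras,'' \emph{Neural Network World}, vol.~11, 2001.
\bibitem{DNL} A.~Di~Nola and I.~Leu\c{s}tean, ``\Luka{} logic and Riesz spaces,'' \emph{Soft Computing}, vol.~18, 2014.
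\end{thebibliography}

\appendix

\section{Proof of Proposition~\ref{prop:length}}\label{app:length}

If $N=0$, there is nothing to do. Otherwise let $\nu=\nu(\N)$, and fix a cover of $X$ by $\nu$ convex sets on which all hidden nodes are affine. Let $\mathcal V$ be the vector space of functions on $X$ that are affine on each of these sets. Call an element $q$ of a finite set $Q$ of forms \emph{redundant} if $q\le\max(Q\setminus\{q\})$ on $X$.

\begin{lem}\label{lem:redundant}
Let $Q$ be a finite set of forms.
\begin{enumerate}[label=\textup{(\roman*)}]
\item Let $v$ be an expression and let $v+Q$ be contained in the argument set of a maximum. If $q\in Q$ is redundant, then one pruning step deletes $v+q$ and changes nothing else in that maximum.
\item If $Q$ has no redundant element and $\max Q\in\mathcal V$, then $|Q|\le\nu$.
\end{enumerate}
\end{lem}

\begin{proof}
(i) The convex set $\{(q'(x)-q(x))_{q'\ne q}:x\in X\}$ is disjoint from the open negative orthant. Separating the two sets gives a convex combination of the $q'$ that is at least $q$ on $X$. Use its coefficients as $\lambda$, together with the coefficient $-1$ at $v+q$. The term $v$ cancels, and $U^-=\{v+q\}$.

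(ii) Each $q\in Q$ equals $\max Q$ on a non-empty open subset of $X$. This subset meets some set of the cover in a set with non-empty interior. Since $\max Q$ is affine on that set of the cover, it equals $q$ on all of it. Distinct forms therefore belong to distinct sets of the cover.
\end{proof}

The strategy has two phases.

\paragraph*{Phase 1: flattening.}
We maintain a list $\mathcal M$ of flat maxima that lie in $\mathcal V$ and have no redundant argument, and hence at most $\nu$ arguments. Between rounds, every other non-input atom in the expression is \emph{pending}: it has the form $\max\{0,u\}$ and realizes on $X$ the output of a hidden node. At the start, $\mathcal M$ is empty and at most $N$ atoms are pending. Each round removes at least one pending atom and adds at most one element to $\mathcal M$.

In a round, choose a pending atom $\max\{0,u\}$ all of whose parents lie in $\mathcal M$. Write $u=u_0+\sum_ir_iM_i$, with $u_0$ affine, $r_i\neq0$, and $M_i=\max W_i\in\mathcal M$. We absorb the $M_i$ one at a time. As long as some of them remain, the current maximum has the form
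\[
\max\bigl(Q_0\cup(v+Q_1)\bigr),
\]
where $v$ is the sum of the terms $r_iM_i$ not yet absorbed. The sets $Q_0,Q_1$ consist of at most $\nu$ forms each, and $\max Q_0$ and $\max Q_1$ lie in $\mathcal V$. Initially $Q_0=\{0\}$ and $Q_1=\{u_0\}$.

If $r_i>0$, absorbing $M_i$ replaces $Q_1$ by the set of sums $Q_1+r_iW_i$. If $r_i<0$, it replaces $Q_0$ by $Q_0+|r_i|W_i$ and moves the term $r_iM_i$ outside the maximum. The new set has at most $\nu^2$ elements, and its maximum lies in $\mathcal V$. By Lemma~\ref{lem:redundant}, at most $\nu^2$ pruning steps reduce it to at most $\nu$ elements.

After the last absorption, the maximum is flat and has at most $2\nu^2$ arguments. It lies in $\mathcal V$, since it differs from the output of a hidden node by a combination of the $M_i$. We delete redundant arguments until none is left and add the result to $\mathcal M$, unless it is a single form.

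These steps do not alter $\mathcal M$. Any other pending atom stays of the form $\max\{0,u\}$ with the same function on $X$, or disappears, or merges with the atom being processed. A round takes at most $N(1+2\nu^2)$ steps, so Phase~1 takes at most $3N^2\nu^2$ steps. It ends with a linear combination of inputs and at most $N$ flat maxima, each with at most $\nu$ arguments.

\paragraph*{Phase 2: reducing the leaves.}
Fix a total order on the forms, and fix one rule for each reducible leaf as follows.
\begin{itemize}
\item A flat maximum with at least $n+2$ arguments is pruned with $\lambda$ supported on its first $n+2$ arguments. This is possible because there is a non-zero $\lambda$ with sum zero that annihilates their linear parts. Its sign can be chosen to make the remaining constant non-negative.
\item For any other flat maximum or block, fix any applicable rule.
\item A hinge $H_m(C)$ is pruned if possible. Otherwise $C$ is affinely independent. Put $D_0=C$, and $D_{j+1}=D_j\setminus\{z(D_j)\}$ as long as $z(D_j)\in D_j$. As $C$ is not a chain, this stops at a non-empty set $D_i$ with $z(D_i)\notin C$. Straighten with $D=D_i$.
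\end{itemize}
Always rewrite a heaviest reducible leaf. By Lemma~\ref{lem:lighter}, no leaf is rewritten twice. The number of steps is therefore at most the number of leaves that descend, under the fixed rules, from the maxima left by Phase~1.

Start from $\max\{p_1,\dots,p_k\}$, listed in the fixed order, with $k\le\nu$. By induction, the rule of the first kind produces only argument sets of the form $S\cup\{p_j,\dots,p_k\}$ with $S\subseteq\{p_1,\dots,p_{j-1}\}$, $|S|\le n+1$, and $j\le k+1$. There are at most $(\nu+1)^{n+2}$ such sets.

It remains to bound, in terms of $n$ alone, the number of descendants of a leaf of arity at most $n+1$. By Remark~\ref{rem:arity}, all descendants have arity at most $n+1$, so each rule produces at most $2^{n+2}$ leaves. Consider a line of descent. Its level never increases. At a fixed level, it passes through at most $2n+3$ blocks and flat maxima, since their size decreases, and afterwards only through hinges.

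Along these hinges $|C|\le n$ never increases. A step that preserves $|C|$ is a straightening that exchanges some $c\in D_i$ with $\lambda_c\ne0$ for $z(D_i)$. The exchange preserves affine independence and the affine hulls of $D_0,\dots,D_i$, and hence their centers. The stopping index $i$ therefore increases, so at most $n$ such steps occur in succession. A line of descent thus has length $O(n^3)$, and the number of descendants is bounded by a constant $\kappa_n'$.

The two phases together take at most $3N^2\nu^2+\kappa_n'N(\nu+1)^{n+2}\le\kappa_nN^2\nu^{n+2}$ steps, with $\kappa_n=3+2^{n+2}\kappa_n'$. \hfill$\square$

\end{document}
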